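\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newcommand{\W}{\mathcal{W}}
\newcommand{\lowE}{\underline{\mathbb{E}}}
\newcommand{\upE}{\overline{\mathbb{E}}}

\begin{document}

\title{Strategic Voting with Belief Functions: Counterexamples and a Short Proof of a Corrected Convergence Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Strategic Voting with Belief Functions}
\institute{}
\maketitle

\begin{abstract}
Surugue and Destercke state that iterative Plurality voting converges to an equilibrium when voters hold belief functions on $\ell_1$ neighborhoods of the scores and are pessimistic enough. We show that this statement is false, and we prove it after two changes: neighborhoods are full $\ell_\infty$ balls, and a voter moves either to a possible winner or to the highest-scoring ballot that she accepts. All their mass assignments and decision criteria are covered, for any initial profile and any order of single moves. The proof is short and quotes no earlier result. Neither of the two changes is sufficient alone.
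\end{abstract}

\section{Introduction}

In iterative voting, voters look at the current scores and revise their ballots one at a time. Whether this stops depends on what they know and on which revisions they make. Under Plurality with exact scores, improving moves can cycle, while moves to the new winner converge~\cite{mprj}. When scores are known only up to some distance, one usually considers local dominance: a voter makes a move that helps in some nearby scenario and hurts in none. Convergence was proved by Meir, Lev and Rosenschein~\cite{mlr} for a truthful start and a common radius, and by Meir~\cite{meir15} for arbitrary starts and radii. The latter theorem assumes a candidate-wise distance, such as $\ell_\infty$, and moves to undominated ballots.

Surugue and Destercke~\cite{sd} replace the single neighborhood by a belief function. Their main result has two parts, Theorems~1 and~2, which assert convergence for two classes of voters. Both proofs reduce to local dominance and then quote Meir~\cite{meir15,meir17}. However, the distance in~\cite{sd} is $\ell_1$, and every strictly preferred move is allowed. In this generality both theorems are false. We therefore cannot prove them as stated, and we prove a corrected version.

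The paper proceeds as follows.
\begin{itemize}
\item Section~\ref{sec:model} recalls the model, and Section~\ref{sec:single} establishes the few properties of a single move that we need.
\item Section~\ref{sec:conv} proves convergence for both classes of voters at once. It assumes full $\ell_\infty$ balls, and that each mover picks either a possible winner or her highest-scoring accepted ballot. A voter who wants to move can always comply, so the notion of equilibrium is unchanged.
\item Section~\ref{sec:cycles} shows that neither change is sufficient alone. With unrestricted moves, eight voters can cycle under either distance. Under $\ell_1$ with unequal radii, no rule for choosing among accepted moves gives convergence from every profile and for every order of play.
\end{itemize}

\section{Uncertainty model on scores}
\label{sec:model}

\subsection{Plurality elections}

There are $n$ voters and a set $M$ of $m$ candidates. Each voter has a strict linear order on $M$ and votes for one candidate. Ties are broken by a fixed priority order. As in~\cite{mprj}, we include it in the scores: the \emph{score} of a candidate is its vote count plus a constant in $[0,1)$, and these constants increase strictly with priority. Scores then have distinct fractional parts, and the winner $\W(v)$ of a score vector $v$ is its largest coordinate. We write $e_c$ for one vote for $c$. Note that $\W(v+e_c)$ is either $\W(v)$ or $c$.

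\subsection{Neighborhoods and belief functions}

For the $\ell_1$ or the $\ell_\infty$ norm and an integer $k\geq1$, let
\[
S_k(v)=\{v+\delta:\delta\in\mathbb{Z}^M,\ \|\delta\|\leq k\},
\qquad
P_k(v)=\{\W(t):t\in S_k(v)\}.
\]
Members of $S_k(v)$ are \emph{scenarios}, and members of $P_k(v)$ are \emph{possible winners}. As in~\cite[Sect.~4]{sd}, scenarios need not preserve the number of votes. We do not truncate the balls at zero; see Remark~\ref{rk:neg}.

Each voter has her own radius $r\geq1$ and masses $\beta_1,\dots,\beta_r>0$ of sum one. They are placed on the focal sets $S_1,\dots,S_r$ (\emph{nested} beliefs) or $S_1,S_2\setminus S_1,\dots,S_r\setminus S_{r-1}$ (\emph{partitioned} beliefs). The masses are decreasing in~\cite{sd}, but we will not need this.

\section{Single-step decisions}
\label{sec:single}

\subsection{The decision criteria}

Consider a voter with preference $\succ$ and a move from her ballot $a$ to $b\neq a$. Throughout, $y$ is the score vector without her vote, and
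\[
x=y+e_a,\qquad x'=y+e_b
\]
are the scores before and after the move. For $t\in S_r(y)$, the utility $u(t)$ is $1$, $0$ or $-1$ according as $\W(t+e_b)$ is better than, equal to or worse than $\W(t+e_a)$. We call $t$ a \emph{gain} if $u(t)=1$ and a \emph{loss} if $u(t)=-1$. The scenarios of~\cite{sd} include the mover's vote, so they are our vectors $t+e_a$.

Let $\lowE$, $\upE$ and $\mathbb{E}^*$ be the $\beta$-weighted sums of the minima, maxima and means of $u$ on the focal sets. The voter \emph{accepts} the move if her criterion holds:
\begin{itemize}
\item pessimistic: $\lowE\geq0$ and $\upE>0$;
\item pignistic mixture: $\alpha\lowE+(1-\alpha)\mathbb{E}^*>0$;
\item Hurwicz mixture: $\alpha\lowE+(1-\alpha)\upE>0$.
\end{itemize}
An \emph{equilibrium} is a profile in which nobody accepts a move. Theorems~1 and~2 of~\cite{sd} concern, respectively, the following voters.
\begin{itemize}
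\item \emph{Type I}: nested or partitioned beliefs, with the pessimistic criterion or either mixture for $\alpha$ large enough. We take $\alpha\geq1/(1+\min_j\beta_j)$.
\item \emph{Type II}: nested beliefs, with the Hurwicz mixture and $\alpha>1/2$.
\end{itemize}
The next proof shows that $\lowE\leq0$ always holds. A voter with $\alpha=1$ thus never moves, and we assume $\alpha<1$ whenever we discuss a mover.

A move is \emph{dominant on $S_k$} if $S_k(y)$ contains a gain and no loss. Apart from its last sentence, the following lemma is the reduction used in~\cite{sd}.

\begin{lemma}\label{lem:red}
For either distance and a voter of type I or II:
\begin{enumerate}
\item[(a)] A move dominant on $S_r$ is accepted. For type I, no other move is.
\item[(b)] An accepted move $a\to b$ is dominant on some $S_k$ with $k\leq r$; call the largest such $k$ its \emph{radius}. A move $a\to c$ is then also accepted if it has no loss in $S_k$ and has a gain in each $S_j$, $j\leq k$, in which $a\to b$ has one.
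\end{enumerate}
\end{lemma}

\begin{proof}
The candidate $q=\W(y+e_a+e_b)$ wins the scenario $y+je_q$ under both ballots, for every $j\geq1$. So $u$ has a zero in each focal set. If $S_r$ contains no loss, then $\lowE=0$, and each criterion holds exactly when there is a gain. If it contains a loss, then $\lowE\leq-\min_j\beta_j$, and both mixtures are at most $1-\alpha(1+\min_j\beta_j)$. This proves (a), and (b) for type I.

For type II, the mixture equals $\sum_j\beta_j\bigl((1-\alpha)g_j-\alpha l_j\bigr)$, where $g_j,l_j\in\{0,1\}$ indicate a gain and a loss in $S_j$. A positive term requires dominance on $S_j$. Replacing $b$ by $c$ lowers no term. For $j\leq k$ this is the hypothesis, and for $j>k$ the move to $b$ has a loss while the move to $c$ has a gain. \qed
\end{proof}

\begin{definition}
An accepted move $a\to b$ of radius $k$ is \emph{viable} if $b\in P_k(y)$, or if $b$ has the highest score among the ballots to which the voter accepts to move.
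\end{definition}

A voter who has an accepted move has a viable one. Hence the profiles with no viable move are exactly the equilibria.

\subsection{Viable moves under the $\ell_\infty$ distance}

In this subsection the distance is $\ell_\infty$. The scenario \emph{most favorable to $c$} raises $c$ by $k$ and lowers every other candidate by $k$. Therefore
\begin{equation}\label{eq:P}
P_k(v)=\{c: v_c>\max v-2k\}.
\end{equation}
The next lemma is a lexicographic analogue of~\cite[Lemma~2]{meir15}.

\begin{lemma}\label{lem:pivot}
For distinct $p,q\in P_k(v)$, some $t\in S_k(v)$ has $\W(t)=q$ and $\W(t+e_p)=p$.
\end{lemma}

\begin{proof}
Start from the scenario most favorable to $q$. One vote at a time, raise $p$ to $v_p+k$ and then lower $q$ to $v_q-k$. The winner is always $p$ or $q$, and it is $p$ at the end. Take the last scenario won by $q$. \qed
\end{proof}

\begin{lemma}\label{lem:move}
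Let $a\to b$ be a viable move of radius $k$ by a voter of type I or II, and put $\theta=\max y-2k$.
\begin{enumerate}
\item[(i)] If $b\notin P_k(y)$, then $P_k(y)$ is a singleton $\{w\}$, $y_b\leq\theta<y_b+1$, and $b\succ w\succeq c$ whenever $y_c>y_b$. We call such a move \emph{marginal}.
\item[(ii)] The voter prefers $b$ to its \emph{main rival}, the highest candidate of $x$ other than~$b$.
\item[(iii)] If $a\in P_k(x')$, then $a$ is her worst candidate in $P_k(x')$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $c$ be her favorite among the candidates above $b$ in $y$. These include all of $P_k(y)$, which gives the first relation in
\begin{equation}\label{eq:chain}
\W(t+e_c)\succeq\W(t)\succeq\W(t+e_a)\qquad\text{for all }t\in S_k(y).
\end{equation}
For the second we may assume $t_b=y_b-k$, since $b$ wins neither $t$ nor $t+e_a$. Then $t+e_b\in S_k(y)$, so $\W(t+e_b)=\W(t)$, and the relation says that $t$ is not a loss.

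We also have $t+e_b\in S_k(y)$ for $t\in S_j(y)$ with $j<k$, so there every gain for $b$ is a gain for $c$. If a relation in~\eqref{eq:chain} were ever strict, Lemma~\ref{lem:red}(b) would make $a\to c$ accepted, contrary to viability. So a vote for $a$ or $c$ never changes the winner. A gain for $b$ thus has $\W(t+e_b)=b\succ\W(t)$, which forces $y_b+1>\theta$. Then $y_c+1>\theta$, so $c$ wins its most favorable scenario with her vote, and hence without it. By Lemma~\ref{lem:pivot}, $P_k(y)=\{c\}$.

(ii) Let $q$ be the main rival. It suffices to find a scenario in which the move replaces $q$ by $b$. If $b\notin P_k(x)$, take the one most favorable to $b$; it works because $y_b+1>\theta$. If $b\in P_k(x)$, then $P_k(x)\neq\{b\}$ because there is a gain. So $q\in P_k(x)$, and Lemma~\ref{lem:pivot} with $v=x$ and $p=b$ gives the scenario.

(iii) For $q\in P_k(x')\setminus\{a\}$, Lemma~\ref{lem:pivot} with $v=x'$ and $p=a$ gives a scenario in which undoing the move replaces $q$ by $a$. Hence $q\succ a$. \qed
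\end{proof}

\section{Multi-step dynamics}

\subsection{Convergence}
\label{sec:conv}

\begin{theorem}\label{thm:main}
Let the neighborhoods be the $\ell_\infty$ balls of Section~\ref{sec:model}, and let each voter be of type I or II, with her own parameters. From any profile, every sequence of viable moves, made one at a time, is finite. When it cannot be extended, it ends in an equilibrium.
\end{theorem}

\begin{proof}
There are finitely many profiles, so suppose that there is a cycle. Among the candidates whose score varies along it, let $z$ be the one that reaches the lowest score. Shift all scores by a constant so that this lowest score is $0$, and let $Q$ be the set of candidates with nonnegative score. The set $Q$ is the same all along the cycle. At every move, $a,b\in Q$ and $y_c\geq0$ for all $c\in Q$.

\smallskip\noindent\emph{Main step.} We claim that
\begin{equation}\label{eq:key}
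\text{no move of the cycle has both } y_b<1 \text{ and } Q\subseteq P_k(y).
\end{equation}
Such a move has $x'_b-2k<0$, so $Q\subseteq P_k(x')$ by~\eqref{eq:P}. By Lemma~\ref{lem:move}(iii), $a$ is the mover's worst candidate in $Q$. But she eventually returns to $a$, and its main rival at that time lies in $Q$. This contradicts Lemma~\ref{lem:move}(ii).

Some move raises $z$ from $0$; call any such move a \emph{lift}. By~\eqref{eq:P} and~\eqref{eq:key}, every lift is marginal. If voters only move to possible winners, the proof ends here.

\smallskip\noindent\emph{Marginal moves.} At a lift, Lemma~\ref{lem:move}(i) gives $0\leq y_c\leq\theta<1$ for all $c\in Q\setminus\{w\}$, where $y_w=2k+\theta$. So $w$ is the candidate of $Q$ with the largest fractional part, say $\varphi$, and it is the same for all lifts. Moreover, $\sum_{c\in Q}\lfloor y_c\rfloor=2k$ is even. This sum has the same value at every move of the cycle.

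We show that, all along the cycle,
\begin{equation}\label{eq:inv}
z \text{ has score } 0, \text{ or all candidates other than } w,z \text{ have score below } 1.
\end{equation}
This holds just before and just after any lift. A move that destroys it must therefore have $b\notin\{w,z\}$, $y_z\geq1$, and $y_c<\varphi$ for all $c\notin\{w,z\}$. The leader of $y$ is then $w$ or $z$, so $\theta$ has fractional part $\varphi$ or $0$, respectively. As $\theta<y_b+1<\varphi+1$, there are three possibilities.
\begin{itemize}
\item If $\theta\leq0$, then $Q\subseteq P_k(y)$, contrary to~\eqref{eq:key}.
\item If $\theta=\varphi$, the move is marginal and $w,z\in P_k(y)$, contrary to Lemma~\ref{lem:move}(i).
\item If $\theta=1$, the move is marginal and $P_k(y)=\{z\}$. Then $\sum_{c\in Q}\lfloor y_c\rfloor=2k+1$ is odd, a contradiction.
\end{itemize}
This proves~\eqref{eq:inv}.

By Lemma~\ref{lem:move}(i), a voter who makes a lift ranks $z$ first and $w$ second in $Q$. She eventually leaves $z$, and by~\eqref{eq:inv} the two highest candidates just before she does are $z$ and $w$. She then prefers the main rival to her new ballot, contrary to Lemma~\ref{lem:move}(ii). \qed
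\end{proof}

\begin{remark}\label{rk:neg}
One may wish to forbid scenarios with negative vote counts. This does not affect Theorem~\ref{thm:main} when $n\geq2m+2$. In that case every scenario of $S_1(y)$ has top count at least $2$. In $S_k(y)$ with $k\geq2$, a smaller top count can be brought to $2$ by raising all counts equally. Replacing negative counts by $0$ then changes no winner, with or without the mover's vote. The two counterexamples below hold under either convention.
\end{remark}

\subsection{Cycles when an assumption is dropped}
\label{sec:cycles}

Our first example refutes Theorems~1 and~2 of~\cite{sd} as stated. It also shows that viability cannot simply be removed from Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:small}
Take the $\ell_1$ distance with $r=2$, or the $\ell_\infty$ distance with $r=1$. There is an election with four candidates and eight voters that has a cycle of moves accepted by all voters of type I or II (with $\alpha<1$).
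\end{proposition}

\begin{proof}
Let $M=\mathbb{Z}_4$. There are two teams. For each $f\in\mathbb{Z}_4$, each team has one voter with preference $f\succ f-1\succ f-2\succ f-3$. One team votes for $0$ and the other for $1$. Move the first team from $0$ to $2$ in the order $f=1,2,3,0$. The counts without the mover are successively
\[
(3,4,0,0),\quad(2,4,1,0),\quad(1,4,2,0),\quad(0,4,3,0).
\]
A scenario changes a difference of counts by at most $2$, so a candidate with count $0$ cannot win, even with the mover's vote. Thus the first move can only replace the winner $0$ by $1$, and the last can only replace $1$ by $2$. Both changes are gains for the voter concerned. The two middle voters have $2\succ1\succ0$, so every change they cause is a gain too.

Each move does change the winner in some scenario. In the first two, adjust candidates $0$ and $1$ by at most one vote each, so that $0$ wins only with the mover's vote. In the last two, do the same with $2$ in place of $0$. All four moves are dominant on $S_r$, hence accepted.

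The teams now vote for $1$ and $2$, a rotation of the initial situation. The argument holds for any priority order, so we can repeat it. Four such rounds restore the initial profile. \qed
\end{proof}

The first mover above votes for her worst candidate, and one may hope that a more sensible choice of moves would save the $\ell_1$ distance. It does not.

\begin{proposition}\label{prop:big}
Under the $\ell_1$ distance, there is an election with $14$ candidates and $70$ voters of type I (with $\alpha<1$), of radii $14$, $31$ and $34$, that has a cycle of viable moves. From a profile of this cycle, however the voters choose among their accepted moves, some order of play never stops.
\end{proposition}

In the construction, voters of small radius make the top score rise and fall. Voters of large radius join a weak favorite while the top score is low, and abandon it while the top score is high. The proof is in the appendix. A Hurwicz voter with nested beliefs and $\alpha$ close to $1$ has both types, so the example concerns both theorems of~\cite{sd}.

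\subsection{Relations with existing proofs}

The idea of looking at the lowest score in a cycle is due to Meir~\cite[Theorems~5 and~11]{meir15}. The shortest earlier version that we know is that of Lev et al.~\cite[Theorem~13]{lev}. These arguments work with the candidates whose score varies. They then find a further rival outside this set and distinguish cases according to its score. Our set $Q$ already contains every possible main rival, so Lemma~\ref{lem:move}(ii) gives the contradiction directly.

Those results also use different models of a vote's influence. Meir treats ties neutrally, and Lev et al.\ assume a sharp pivot property that removes one-vote effects at the edge of a neighborhood. The second half of our proof is there only to handle such effects, which do occur in the model of~\cite{sd}.

\section{Conclusion and Future Work}

The convergence theorems of~\cite{sd} fail as stated. With $\ell_\infty$ balls and viable moves, both follow from one extremal argument, even when the two types of voters are mixed and the masses are not decreasing.

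Our counterexamples choose both the initial profile and the order of play. We have not settled whether, under $\ell_1$, some sequence of accepted moves always reaches an equilibrium, or what happens from a truthful start with unequal radii. Theorem~\ref{thm:main} does not cover neighborhoods that preserve the number of votes, and it gives no polynomial bound on the number of moves.

\appendix

\section{Technical appendix: proof of Proposition~\ref{prop:big}}

\paragraph{The voters.}
Let $M=\mathbb{Z}_{14}$, with any priority order. For each $f\in M$ there are five voters with preference $f\succ f-1\succ\dots\succ f-13$. Each of them repeatedly runs through the ballots $f+g$, where $g$ follows her route:
\begin{center}
\begin{tabular}{c@{\quad}c@{\quad}c@{\quad}l}
\toprule
Kind & Voters per $f$ & Radius & Route\\
\midrule
A & 1 & 34 & $0,3,6,9,12,14$\\
B & 3 & 31 & $0,3,5,7,9,11,14$\\
C & 1 & 14 & $0,2,3,4,\dots,13,14$\\
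\bottomrule
\end{tabular}
\end{center}
Her preference increases with $g$ for $1\leq g\leq14$.

\paragraph{The schedule.}
In round $j$, \emph{position} $p$ means candidate $j+p$. A round consists of the eight rows of Table~\ref{tab:round}, and each step of each route belongs to one row. A step that leaves candidate $c$ is made in the round in which $c$ is at the source position of its row.

Voters arrive at positions $3$ or $4$ and leave from positions $2$, $1$ or $0$, and the position of a candidate drops by one per round. So each voter's steps come in the right order, and the schedule has period $14$. In a given round, each step is made for exactly one value of $f$.

A candidate thus receives $3$ votes at position $4$ and $33$ at position $3$. It then loses $12$, $17$ and $7$ votes at positions $2$, $1$ and $0$. Every round therefore starts with counts $(7,24,36,3,0)$ at positions $0,\dots,4$, and with no votes elsewhere.

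\begin{table}[ht]
\centering
\caption{One round. Moves are made one at a time. The last three columns refer to positions.}
\label{tab:round}
\small
\begin{tabular}{c@{\ \ }l@{\ \ }c@{\ \ }c@{\ \ }l@{\ \ }c}
\toprule
Row & Steps of the route & Moves & From, to & Counts after & Live\\
\midrule
1 & A: from $3$ to $12$ & 3 & $0,3$ & $(4,24,36,6,0)$ & $0$--$3$\\
2 & B: from $0$ to $3$ & 3 & $0,3$ & $(1,24,36,9,0)$ & $1$--$3$\\
3 & A: from $0$ to $3$ & 1 & $0,3$ & $(0,24,36,10,0)$ & $1$--$3$\\
4 & A: $12$ to $14$; B: $3$ to $11$ & 13 & $1,3$ & $(0,11,36,23,0)$ & $1$--$3$\\
5 & C: from $0$ to $2$ & 1 & $1,3$ & $(0,10,36,24,0)$ & $2$--$3$\\
6 & C: from $2$ to $8$ & 6 & $2,3$ & $(0,10,30,30,0)$ & $2$--$3$\\
7 & B: from $11$ to $14$ & 3 & $1,4$ & $(0,7,30,30,3)$ & all\\
8 & C: from $8$ to $14$ & 6 & $2,3$ & $(0,7,24,36,3)$ & $2$--$3$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{The moves are viable.}
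Fix a scheduled move $a\to b$ by a voter of radius $r$. The \emph{deficit} of a candidate is the top count minus its own count, both without the mover. Call it \emph{live} if its deficit is at most $r-1$, and \emph{dead} if its deficit is at least $r+2$. Live candidates belong to $P_r(y)$. Dead candidates never win, even with the mover's vote. The counts show that the candidates in the last column are live and all others are dead. In every row, $b$ is the mover's favorite live candidate.

By changing only the count of $b$, we can make $b$ win with her vote and lose without it. This takes at most $r$ changes (at most $12$ removals in row~8), so there is a gain.

A loss would be a scenario $t$ with $\W(t+e_a)=a\succ\W(t)$. In rows 2, 3 and~5, $a$ is dead. In rows 1, 4, 6 and~8, $a$ is her worst live candidate. In row~7, every candidate worse than $a$ has count $0$ and needs $30$ changes to catch up with position~$2$. Also $a$, whose count is at most $9$, needs at least $20$ changes to come within one vote of position~$3$. These changes involve different coordinates, and $50>31$. So there is no loss. The move is accepted, has radius $r$, and is viable.

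\paragraph{The choice of moves does not matter.}
Let $c\notin\{a,b\}$ be live. This does not occur in rows 6 and~8, and in the other rows $a$ has deficit at least $13$. We give a scenario $t$ with $\W(t+e_a)=\W(t)\succ c=\W(t+e_c)$.
\begin{itemize}
\item If $c$ does not have the top count, the mover prefers the leader to $c$. Raise $c$ until it just wins with her vote.
\item If $c$ has the top count, raise $b$ to that count. If $c$ has priority over $b$, give $b$ one more vote. Otherwise, remove one vote from the other former top candidate, if there is one. Now $b$ wins, and a vote for $c$ elects $c$.
\end{itemize}
Both scenarios use at most $r$ changes. By Lemma~\ref{lem:red}(a), she can therefore move only to $b$ or to a dead candidate.

If she picks a dead candidate, let her play again. The vector $y$ is unchanged, and a vote for a dead candidate never changes the winner. The same scenarios show that $b$ is now her only accepted ballot. Every scheduled move is thus completed in at most two turns, and the play never stops. \qed

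\end{document}
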